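# Undirected Graphs Need Directed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) with 3-WL expressive power, such as PPGN, store features on ordered pairs of nodes even when the input graph is undirected. This paper asks whether features on unordered pairs suffice if the layers may be equivariant polynomials of higher degree. First, we determine the layer degree that such an *undirected* network needs in order to compute a given tensor contraction. For every 2-connected contraction pattern, it is given by an exact formula in terms of the largest minor from an explicit family of *prime* graphs. For all other patterns the formula is correct up to an additive 2. This extends Cohn's theorem on symmetrized matrix products from cycles to all patterns, and shows that nonlinearities cannot lower the degree. Second, we construct for every $d$ two simple graphs on $O(2^d)$ nodes that 3-WL distinguishes and no undirected network of degree $d$ does. Finally, we show that symmetrizing the hidden state of PPGN++ once every $s$ layers destroys its 3-WL power, for every fixed $s$.

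## 1 Introduction

Puny et al. (2023) proposed to measure the expressive power of GNNs by the equivariant polynomials they compute. In their framework a polynomial is a tensor contraction drawn as a multigraph, and an architecture is a finite bank of primitive contractions. Their edge-based bank $\mathcal F_e$ has primitives of degree at most two, matches the 3-WL test, and is implemented by the architecture PPGN++.

They observe that $\mathcal F_e$ creates directed edges on undirected data, because a product of symmetric matrices need not be symmetric. It is not clear that this is necessary. The input is undirected, the desired output usually is too, and storing one vector per unordered pair halves the memory. Algebra even suggests that it is unnecessary. By a theorem of Cohn (1954), every symmetrized product of symmetric matrices, however long, can be computed by operations of degree at most four whose intermediate values are all symmetric.

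We therefore ask: **is some finite bank of undirected contractions as expressive as $\mathcal F_e$, and what degree does such a bank need for a given contraction?**

Our first contribution is a formula for this degree (Theorem 3.2). We define prime patterns by two local conditions, and prove that the largest prime minor determines the degree. The upper bound uses only contractions and linear combinations. The lower bound allows arbitrary pointwise nonlinearities, unlimited depth and width, and parameters that depend on the number of nodes. Every triangulated polygon is prime. Thus $\mathcal F_e$ contracts it in quadratic steps, while an undirected network needs a layer of the same degree as the whole polynomial.

Our second contribution concerns simple graphs without attributes. We find the exact degree needed to count walks inside node neighborhoods (Theorem 4.1). It grows with the length of the walk, so no undirected bank reaches 3-WL.

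Our third contribution shows that even occasional symmetrization of PPGN++ loses 3-WL power (Corollary 4.3).

## 2 Undirected Graph Models

Let $\mathbb S_n$ be the space of real symmetric $n\times n$ matrices. An undirected attributed graph is a tuple of *channels* in $\mathbb S_n$, with node values on the diagonal. We write $\operatorname{sym}Z=(Z+Z^T)/2$, use $\circ$ for the entrywise product, and denote the identity and all-ones matrices by $I$ and $J$.

**Definition 2.1.** An *undirected network of degree $d$* is a finite composition of layers $Z\mapsto \bar m(P(Z))$. Here $P:\mathbb S_n^f\to\mathbb S_n^{f'}$ is a permutation equivariant polynomial of degree at most $d$. The map $\bar m$ applies one arbitrary function to the feature vector of each diagonal entry, and another to that of each off-diagonal entry.

A network *distinguishes* two graphs if it produces different multisets of output feature vectors on them.

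### 2.1 Undirected contractions

A *pattern* is an undirected multigraph $H=(V,E)$, with loops allowed, in which one edge $r=ab$ is red and the others are black. **We count the red edge as a member of $E$.** Patterns that differ only in the names of their nodes are identified, but edges keep their names. Given a channel $X^e$ for each black edge, set

$$P_H(X)_{ii'}=\sum_{\substack{j:V\to[n]\\ j_a=i,\ j_b=i'}}\ \prod_{e=uv\in E\setminus\{r\}}X^e_{j_uj_v},\qquad U_H=\operatorname{sym}P_H .$$

The $P_H$ are the attributed basis polynomials of Puny et al. (2023). Placing a channel on the red edge as well gives the invariant

$$T_H(X)=\langle U_H(X),X^r\rangle=\sum_{j:V\to[n]}\ \prod_{e=uv\in E}X^e_{j_uj_v}.\tag{1}$$

**Definition 2.2.** The *undirected degree* $u(H)$ is the least $d\ge2$ such that, for all $n$ and $\epsilon>0$, some undirected network of degree $d$ approximates $U_H$ within $\epsilon$ on all tuples of symmetric $0/1$ matrices of size $n$.

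We call a polynomial *exact in degree $d$* if it is obtained, by composition and linear combination, from contractions $U_{H'}$ with at most $d$ black edges. If $U_H$ is exact in degree $d\ge 2$, then $u(H)\le d$.

### 2.2 Flips

A *circuit* is the edge set of a cycle. A multigraph is *2-connected* if it has at least two edges and no isolated nodes, and any two of its edges lie in a common circuit.

Suppose $E=A\sqcup B$, where $|A|,|B|\ge2$ and the two sides share exactly two nodes $a,b$. The *flip* $H'$ is obtained by reattaching $A$ with $a$ and $b$ exchanged (Whitney, 1933). Flipping $B$ gives the same pattern, so we may assume $r\in B$.

Let $H_A$ be $A$ with a new red edge $ab$, and let $H_B$ be $B$ with a new black edge $ab$. Substituting $P_{H_A}$ for the new edge of $H_B$ gives $P_H$, and substituting its transpose gives $P_{H'}$. Hence

$$U_H+U_{H'}=2\,U_{H_B}(\dots,U_{H_A}).\tag{2}$$

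A directed model can contract $A$ and continue with $H$. An undirected model that contracts $A$ obtains only the sum of $H$ and its flip.

## 3 The Undirected Degree of a Contraction

### 3.1 Prime patterns

A *ring* of length $t\ge4$ is a partition of the edges into connected subgraphs $B_1,\dots,B_t$, called *beads*, such that cyclically consecutive beads share exactly one node and other beads share none. The $t$ shared nodes are the *joints*. A bead is *short* if it is a single edge, and *long* otherwise.

**Definition 3.1.** A simple 2-connected graph is *prime* if:

- **(P1)** deleting any two nodes leaves at most two components;
- **(P2)** every ring of length four has an odd number of long beads.

Let $\pi(H)$ be the maximum of $|E(R)|-1$ over the prime minors $R$ of $H$, with $\pi(H)=2$ if there are none.

**Theorem 3.2 (Undirected degree).** *If $H$ is 2-connected, then*

$$u(H)=\pi(H),$$

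*and $U_H$ is exact in this degree. For every pattern $H$, we have $u(H)\ge\pi(H)$, and $U_H$ is exact in degree $\pi(H)+2$.*

The full proof is in Appendices A and B.

*Proof idea.* If $H$ is not prime, an odd number of flips leads from $H$ back to itself. The alternating sum of the corresponding identities (2) expresses $U_H$ through smaller contractions.

For a prime $R$ we build Cayley graphs of a nonabelian 2-group, with one hidden bit for each edge of $R$. The invariant $T_R$ detects the parity of all the bits. A directed feature can store the partial parity on one side of a two-node cut. The group is chosen so that every nontrivial partial parity of this kind changes sign under transposition, and so cannot be stored in an undirected feature.

### 3.2 Examples and discussion

**Cycles.** The prime cycles are the triangle and the pentagon. They give the Jordan product $\operatorname{sym}(X^1X^2)$ and the tetrad $\operatorname{sym}(X^1X^2X^3X^4)$, which are the generators in Cohn's theorem.

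**Triangulated polygons.** These satisfy (P1) because they are outerplanar. They have no rings, since a ring contains an induced cycle of length at least four. So they are prime, although they have tree-width two.

**Low degrees.** A simple 2-connected graph that is not a cycle has the prime $K_4-e$ as a minor. Hence a 2-connected pattern has $u(H)=2$ exactly when its underlying simple graph is an edge, a triangle or a 4-cycle. In all other cases $u(H)\ge4$.

*Table 1. Undirected degrees of some patterns.*

| Pattern, including the red edge | Computable by $\mathcal F_e$ | $u(H)$ |
|---|---|---|
| Cycle of length 3 or 4 | yes | $2$ |
| Cycle of length at least 5 | yes | $4$ |
| $K_{2,t}$ with $t\ge3$ | yes | $4$ |
| Triangulated $k$-gon | yes | $2k-4$ |
| Simple 3-connected graph with $m$ edges | no | $m-1$ |

## 4 Expressive Power on Simple Graphs

On simple graph data all channels are equal, and this can lower the degree. For example, $X^2$ is symmetric although $X^1X^2$ in general is not. We show that the obstruction survives.

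The *fan* $F_k$ consists of a path $v_1,\dots,v_k$ and an apex $a$ adjacent to all of it. The homomorphism count $\hom(F_k,X)$ is the total number of $k$-node walks inside the neighborhoods of the nodes of $X$. The bank $\mathcal F_e$ computes it by starting from $Z=X$, applying $Z\mapsto(ZX)\circ X$ a total of $k-1$ times, and summing the entries.

**Theorem 4.1.** *Let $k\ge5$. An undirected network of degree $2k-6$ with a sum readout computes $\hom(F_k,\cdot)$ on simple graphs. There are two simple graphs on $4^{k-1}$ nodes, with different values of $\hom(F_k,\cdot)$, that no undirected network of degree $2k-7$ distinguishes.*

*Proof idea.* The two end triangles of the fan contract to $X\circ X^2$, leaving the prime $F_{k-2}$. We overlay the Cayley graphs for this prime, and use inclusion–exclusion to show that forgetting the channels does not cancel the parity. The complete proof is in Appendix C.

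Graphs with different homomorphism counts from a graph of tree-width two are distinguished by 3-WL (Dvořák, 2010; Dell et al., 2018). Taking $k=\lceil(d+7)/2\rceil$ therefore answers our first question.

**Corollary 4.2.** *For every $d\ge2$ there are two simple graphs on at most $2^{d+6}$ nodes that 3-WL distinguishes and no undirected network of degree $d$ does.*

**Occasional symmetrization.** The PPGN++ layer of Puny et al. (2023) is

$$Z\mapsto\bar m_3\big[\bar m_1[Z,Z^T]\circledast\bar m_2(Z),\,Z\big],$$

where $\circledast$ is channelwise matrix multiplication. One might hope to keep its power by symmetrizing only rarely.

**Corollary 4.3.** *For every $s\ge1$ there are two simple graphs that 3-WL distinguishes, but no PPGN++ network does if its hidden channels are symmetrized after every $s$ layers.*

The proof is in Appendix D.

## 5 Related Work

**Jordan Algebras and Jordan Schemes.** The closest earlier results are algebraic. Cohn's theorem gives the upper bound of Theorem 3.2 for cycles. Anticommuting matrices are the classical witnesses that tetrads are needed, and our groups generalize them.

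Cameron (2003) asked whether every Jordan scheme is the symmetrization of a coherent configuration. In our terms, this asks whether closing an edge coloring under entrywise and Jordan products always gives the same partition of unordered pairs as 3-WL. Muzychuk et al. (2019) showed that it does not, and Suda (2026) gives further examples. These are obstructions to degree two. Our results give obstructions in every degree, for graph-level tasks on simple graphs, and identify the degree at which each 2-connected contraction becomes computable.

**Homomorphism Counts.** Roberson (2022), Neuen (2024) and Zhang et al. (2024) use the parity construction of Cai et al. (1992) to determine which homomorphism counts various tests and GNNs can see. Neuen & Seppelt (2026) extend this analysis to classes built by gluing along edges. We also borrow the hidden parity from Cai et al. In their colored graphs, however, the colors at the two ends of a pair can orient it. Our graphs are vertex-transitive, which removes this source of orientation.

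**Higher-Order GNNs.** Features on unordered node sets appear in Morris et al. (2019), and features on ordered pairs in PPGN (Maron et al., 2019). Puny et al. (2023) show that PPGN cannot transpose a non-symmetric input. Our results concern symmetric inputs and the need for non-symmetric hidden states.

## 6 Conclusions

The antisymmetric part of an edge feature is needed for 3-WL power on undirected graphs, and polynomial layers of bounded degree cannot replace it. Prime minors measure the cost of discarding it.

Three questions remain open. The first is to close the additive gap of two for patterns that are not 2-connected. The second is to find a formula for all patterns when the channels are equal, as Theorem 4.1 does for fans. The third is to determine the degree needed to match 3-WL on $n$-node graphs, for which we prove only a logarithmic lower bound.

## A Proof of Theorem 3.2: Lower Bound

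**The group.** Fix a prime $R=(V,E)$ and a finite ordered set $N\supseteq V$. We identify sets with vectors over $\mathbb F_2$. Let $\partial:\mathbb F_2^E\to\mathbb F_2^N$ be the linear map sending an edge to its pair of ends, and let $\mathcal Z=\ker\partial$ be the cycle space.

If $a,b\in V$ and $R-a-b$ is disconnected, then it has two components, each adjacent to both $a$ and $b$. Choose a circuit $z^{ab}$ consisting of one $a$–$b$ path through each component. For all other pairs in $N$, set $z^{ab}=0$. For $p,q\in\mathbb F_2^N$ define

$$\beta(p,q)=\sum_{a<b}p_aq_b\,z^{ab},\qquad Q(p)=\beta(p,p)=\sum_{\{a,b\}\subseteq p}z^{ab}.$$

Since $\beta$ is bilinear, $\Gamma=\mathbb F_2^N\times\mathcal Z$ is a group with

$$(p,y)(q,z)=(p+q,\ y+z+\beta(p,q)),\qquad (p,z)^{-1}=(p,\ z+Q(p)).$$

**The data.** The node set is $\Gamma$. If $g^{-1}h=(p,z)$, we call $p$ the *type* of the entry $(g,h)$. For $\tau\in\mathbb F_2^E$ and $e\in E$, define a $0/1$ matrix by

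$$Y^e(\tau)_{gh}=1\iff p=\partial e\ \text{ and }\ z_e=\tau_e .$$

For $e=ab$, the vector $Q(\partial e)=z^{ab}$ does not contain $e$, so $Y^e(\tau)$ is symmetric. Call a channel *neutral* if it is $I$, or if its entries depend only on their type and not on $\tau$.

For $y\in\mathcal Z$ and a linear functional $\lambda$ on $\mathbb F_2^N$, set

$$\alpha(p,z)=(p,\ z+\lambda(p)y),\qquad \eta_e=\lambda(\partial e)\,y_e.\tag{3}$$

The map $\alpha$ is an automorphism of $\Gamma$. As a node permutation it carries each $Y^e(\tau)$ to $Y^e(\tau+\eta)$ and fixes neutral channels. Left translations fix all of these channels.

**Lemma A.1.** *Run an undirected network of degree at most $|E|-2$ on the channels $Y^e(\tau)$ and any neutral channels. In every layer, an entry of type $\partial e$, with $e\in E$, depends on $\tau$ only through $\tau_e$. All other entries are independent of $\tau$.*

**Lemma A.2.** *The nonnegative function $\tau\mapsto T_R(Y(\tau))$ is not identically zero, and all $\tau$ in its support have the same parity $\sum_e\tau_e$.*

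*Proof that $u(H)\ge\pi(H)$.* We may assume that $H$ has a prime minor $R$ with $\pi(H)+1\ge4$ edges. Place $Y^e(\tau)$ on the edges of $R$, place $I$ on the contracted edges of $H$, and place $J$ on the deleted edges. Then $T_H=|\Gamma|^c\,T_R(Y(\tau))$ for a constant $c$. By Lemma A.2,

$$\sum_\tau(-1)^{\sum_e\tau_e}\,T_H\ne0.$$

Let $F$ be an undirected network of degree $|E(R)|-2$. By Lemma A.1, $\langle F(X),X^r\rangle$ is a sum of terms that each depend on at most one coordinate of $\tau$. Its alternating sum is therefore zero. By (1), such networks cannot approximate $U_H$ arbitrarily well. ∎

*Proof of Lemma A.2.* Orient each edge of $R$. Consider an assignment $v\mapsto g_v=(p_v,z_v)$ that contributes to $T_R(Y(\tau))$. Since $R$ is connected, there is a $p$ with $p_v=p+\{v\}$ for all $v$. Put $y_v=z_v+\beta(p,\{v\})\in\mathcal Z$.

For $e=uv$, the second coordinate of $g_u^{-1}g_v$ is $z_u+z_v+\beta(p_u,\partial e)$. Thus

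$$\tau_e=(y_u+y_v)_e+\beta(\{u\},\partial e)_e .$$

Summed over $e$, the first terms give $\sum_v\sum_{e\ni v}(y_v)_e=0$, and the second terms give a constant. So the parity of $\tau$ is fixed. The assignment $g_v=(\{v\},0)$ contributes for some $\tau$, so the support is nonempty. ∎

Lemma A.1 rests on the following consequence of primality.

**Lemma A.3.** *Let $A\subseteq E$ with $1\le|A|\le|E|-2$, and let $p\in\mathbb F_2^N$. Suppose that*

*(i) $\partial(y\cap A)\in\{0,p\}$ for every $y\in\mathcal Z$;*

*(ii) $\partial(Q(p)\cap A)=0$.*

*Then $A=\{e\}$ and $p=\partial e$ for some edge $e$.*

*Proof of Lemma A.1.* The claim holds for the input and is preserved by pointwise maps. Consider an output channel of a polynomial layer whose inputs satisfy it. By equivariance under left translations, its $(g,h)$ entry has the form $w(\tau,g^{-1}h)$. Equivariance under (3), and symmetry of the channel, give

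$$w(\tau+\eta,\alpha(\gamma))=w(\tau,\gamma),\qquad w(\tau,\gamma^{-1})=w(\tau,\gamma).$$

Fix $\gamma=(p,z)$. Every input entry is an affine function of at most one sign $(-1)^{\tau_e}$. The degree bound therefore gives a Fourier expansion

$$w(\tau,\gamma)=\sum_{|A|\le|E|-2}c_A\,(-1)^{\sum_{e\in A}\tau_e}.$$

Suppose $c_A\neq0$ and $A\neq\emptyset$. Whenever $\alpha(\gamma)\in\{\gamma,\gamma^{-1}\}$, this function is invariant under translation by $\eta$. Hence

$$0=\sum_{e\in A}\eta_e=\lambda\big(\partial(y\cap A)\big).$$

This applies to every $y$ when $\lambda(p)=0$, which yields (i). It also applies to every $\lambda$ when $y=Q(p)$, which yields (ii). Lemma A.3 gives $A=\{e\}$ and $p=\partial e$. Since $R$ is simple, $p$ determines $e$. ∎

*Proof of Lemma A.3.* Let $W$ be the set of nodes incident with both $A$ and $E\setminus A$. It is nonempty, and it contains $\partial(y\cap A)$ for every $y\in\mathcal Z$.

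For $v\in W$, take a circuit through an edge of $A$ at $v$ and an edge outside $A$ at $v$. Condition (i) shows that $v\in p$. Thus $p=W$, and some circuit $C$ satisfies $\partial(C\cap A)=W$. In particular $|W|$ is even.

**Case 1: $W=\{a,b\}$.** If $|A|=1$, we are done. Otherwise, as $R$ is simple, both $A$ and its complement contain an edge with an end outside $W$. The edges meeting any one component of $R-a-b$ all lie on the same side. By (P1), there is exactly one component on each side. So $Q(p)\cap A=z^{ab}\cap A$ is an $a$–$b$ path, contradicting (ii).

**Case 2: $|W|\ge4$.** We derive a contradiction in three steps.

*The nodes of $W$ are the joints of a ring.* They divide $C$ into closed arcs. A *bridge* of $C$ is a chord, or a component of $R-V(C)$ together with its attaching edges.

Suppose two attachments of a bridge do not lie in a common arc. Then each of the two paths between them along $C$ has an inner node in $W$. Closing one of these paths through the bridge gives a circuit $y$ for which $\partial(y\cap A)$ contains one node of $W$ and misses another. This contradicts (i).

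So any two attachments of a bridge share an arc. As there are at least four arcs, all its attachments lie in one arc. Adding each bridge to such an arc gives a ring with joint set $W$.

*The ring has length four.* In a ring of length five, merging two adjacent beads and applying (P2) shows that any three consecutive beads include an odd number of short ones. Beads at distance three then have the same kind, so all five do, and they must be short. Any longer ring can be merged into one of length five with a long bead. Hence no ring has length six or more, and $|W|=4$.

*Condition (ii) fails.* For $y\in\mathcal Z$, each set $\partial(y\cap B_i)$ is either empty or the pair of joints of $B_i$. These sets sum to zero, so they are all empty or all nonempty. In the second case we say that $y$ *winds*. Winding is a linear functional on $\mathcal Z$, and a circuit winds unless it lies in one bead.

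If $y$ does not wind, each $y\cap B_i$ belongs to $\mathcal Z$ and misses a joint. Then (i) gives $\partial(y\cap A)=0$. It follows that $C$ winds, and that $\partial(y\cap A)=W$ for every winding $y$.

Now consider the six summands $z^{ab}$ of $Q(W)$.

- If $a,b$ are opposite joints, they disconnect $R$. The circuit $z^{ab}$ passes through both, so it winds.
- If $a,b$ bound a long bead, they separate its inner nodes from the other joints. The circuit $z^{ab}$ visits both components, so it winds.
- If $a,b$ bound a short bead, every other $a$–$b$ path passes through the remaining two joints. Each component of $R-a-b$ contains the interior of such a path, so there is only one component and $z^{ab}=0$.

The number of winding summands is two plus the number of long beads, which is odd by (P2). So $Q(W)$ winds, contradicting (ii). ∎

## B Proof of Theorem 3.2: Upper Bound

Flips preserve circuits, and hence 2-connectivity. If $H$ is 2-connected, the factors $H_A$ and $H_B$ in (2) are 2-connected minors of $H$ with fewer edges.

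**Lemma B.1.** *Let $H$ be 2-connected and not prime, with at least four edges. Then there is a sequence of flips $H=H_0,H_1,\dots,H_L=H$ with $L$ odd.*

*Proof.* If $H$ has two parallel edges, flipping this pair returns $H$. Assume now that $H$ is simple.

If (P1) fails at $a,b$, split the edges into three parts that pairwise share only $a,b$, each containing a component of $H-a-b$. Flipping all three only exchanges the names of $a$ and $b$.

If (P2) fails, take a ring $B_1B_2B_3B_4$ with an even number of long beads. Write $\bar B$ for a reversed bead. Three flips of adjacent pairs give

$$B_1B_2B_3B_4\to\bar B_2\bar B_1B_3B_4\to\bar B_2\bar B_3B_1B_4\to B_3B_2B_1B_4.$$

Now flip each long bead, which takes an even number of steps. Short beads equal their reverses, so we reach $\bar B_3\bar B_2\bar B_1\bar B_4$. This is the original ring read backwards. ∎

For such a sequence,

$$2U_H=\sum_{i=0}^{L-1}(-1)^i\big(U_{H_i}+U_{H_{i+1}}\big).\tag{4}$$

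By (2), each summand is a multiple of a composition of two smaller contractions.

**Lemma B.2.** *Flips of a 2-connected pattern preserve $\pi$.*

*Proof.* First let $R'$ be a flip of a prime $R$ with $m$ edges. If $R'$ were not prime, (4) would make $U_{R'}$ exact in degree $m-2$. By (2), the same would hold for $U_R$, contradicting Appendix A. So flips preserve primality.

Now let $H'$ be a flip of $H$, and let $R'$ be a prime minor of $H'$. Delete and contract the same edges in $H$, and discard isolated nodes. The resulting minor $R$ has the same circuits as $R'$. Whitney's theorem (1933) states that 2-connected multigraphs with the same edge set and the same circuits are related by flips. So $R$ is prime, and $\pi(H)\ge\pi(H')$. The reverse inequality follows by symmetry. ∎

**The 2-connected case.** We induct on the number of edges. If $H$ is prime or has at most three edges, then $U_H$ is a single contraction of degree at most $\pi(H)$. Otherwise apply (4) and (2). Every factor is a smaller 2-connected minor of some $H_i$. By Lemma B.2 and induction, it is exact in degree $\pi(H)$.

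**Reduction to one block.** Now let $H$ be arbitrary. A component without the red edge contributes a scalar factor. This scalar is the trace of the contraction obtained by adding a red loop to that component, and multiplying by a trace has degree two. So we may assume that $H$ is connected.

We do not count loops as blocks. If $H$ has several blocks, some leaf block, taken with the loops at its non-cut nodes, avoids the red edge. Evaluate it with a red loop at its cut node, and replace it by a black loop carrying the resulting diagonal matrix. Repeating this reduces the problem to patterns consisting of one block $K$ and some loops. A single node with loops is a product of diagonal matrices and needs only degree two.

**A block with loops.** We show that such a pattern $H$ is exact in degree $\pi(K)+2$, for every choice of red edge, by induction on the total number of edges. If there are at most five edges, one contraction suffices. The loopless case was treated above.

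Apply the argument for (2) to the side consisting of a loop at $u$ and an edge $uv$. Reversing this side moves the loop to $v$. The two factors are a three-edge pattern and $H$ with that loop removed. By induction, moving a loop therefore does not affect exactness. If there are two loops, move them to the same node. They then merge by a product of diagonal matrices, and induction applies.

It remains to treat one loop, with $|E(K)|\ge5$. If $K$ is prime, a single contraction of degree $|E(K)|=\pi(K)+1$ suffices. Otherwise use the sequence of Lemma B.1 for $K$, placing the loop as follows:

- in the parallel case, assign it to the side that is not flipped;
- if (P1) fails, put it at an inner node of one of the three parts;
- if (P2) fails, put it at an inner node of a long bead, which exists because $|E(K)|\ge5$.

The sequence returns the loop to its position, so (4) holds. Each factor is a smaller block with at most one loop, and its value of $\pi$ is at most $\pi(K)$ by Lemma B.2. Induction completes the proof. ∎

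## C Proof of Theorem 4.1

Let $R=F_k-v_1-v_k$. It is a triangulated polygon with $2k-5$ edges, so it is prime. Its cycle space has dimension $k-3$.

**Upper bound.** Summing over $v_1$ and $v_k$ expresses $\hom(F_k,X)$ as $T_R$, with the symmetric matrix $X\circ X^2$ on the edges $av_2$ and $av_{k-1}$, and $X$ on all other edges. By (1), degree $2k-6$ suffices.

**The graphs.** Apply Appendix A to $R$ with $N=V(F_k)$. Then $|\Gamma|=2^{k+1}2^{k-3}=4^{k-1}$. For each of the four edges $e=uv$ of $F_k$ outside $R$, let $Y^e$ be the neutral channel that indicates the entries of type $\{u,v\}$. For $S\subseteq E(F_k)$ set

$$G_S(\tau)=\sum_{e\in S}Y^e(\tau).$$

The summands are supported on distinct nonzero types, so $G_S(\tau)$ is a simple graph.

**Indistinguishability.** Fix $S$, an undirected network of degree $2k-7=|E(R)|-2$, and a feature vector. By Lemma A.1, the number of output entries carrying this vector on the input $G_S(\tau)$ has the form

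$$c+\sum_{e\in E(R)}c_e(-1)^{\tau_e}.$$

This number is invariant under translation by every $\eta$ in (3). Each edge $e$ of $R$ lies in a circuit, so some such $\eta$ has $\eta_e=1$. Hence every $c_e$ is zero, and the network does not distinguish $G_S(\tau)$ from $G_S(\tau')$ for any $\tau,\tau'$.

**Different counts.** By inclusion–exclusion,

$$\sum_S(-1)^{|E(F_k)\setminus S|}\hom(F_k,G_S(\tau))=\sum_\phi T_{F_k}\big((Y^{\phi(e)}(\tau))_e\big),\tag{5}$$

where $\phi$ ranges over the permutations of $E(F_k)$.

Types sum to zero around a triangle. So a permutation with a nonzero contribution maps triangles of $F_k$ to triangles. These triangles form a path under the relation of sharing an edge. After composing with the reflection of the fan if necessary, $\phi$ fixes each triangle. It then fixes every edge of $R$, and can only exchange the two edges at $v_1$, the two edges at $v_k$, or both pairs.

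All eight resulting permutations contribute equally. Indeed, the reflection is a graph automorphism. The product of $Y^{av_1}$ and $Y^{v_1v_2}$, in either order, is $|\mathcal Z|$ times the indicator of type $\{a,v_2\}$, and the analogous statement holds at the other end. So (5) equals

$$8\,|\mathcal Z|^2\,T_R(Y(\tau)).$$

By Lemma A.2 this is not constant in $\tau$. Therefore $\hom(F_k,G_S(\tau))$ is not constant in $\tau$ for some $S$, which gives the required pair. ∎

## D Proof of Corollary 4.3

Let $d=2^{s+3}$, and let $\mathcal U$ be the set of channels, viewed as functions of the input, computed by undirected networks of degree $d$. Say that a possibly non-symmetric channel has *order $t$* if it is an equivariant polynomial of degree at most $t$ in members of $\mathcal U$.

We claim that if $Z_1,\dots,Z_f$ have order $t$ and $2t\le d$, then any pointwise function $m$ of them has order $t+1$. Write $Z_i=S_i+K_i$ with $S_i=\operatorname{sym}Z_i$. The channels $S_i$ and $K_i\circ K_j$ are symmetric and have order at most $2t$, so they lie in $\mathcal U$. At each entry they determine the vector $\sigma$ of symmetric parts, and the vector $\kappa$ of antisymmetric parts up to sign. We have

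$$m(\sigma+\kappa)=\frac{m(\sigma+\kappa)+m(\sigma-\kappa)}2+\sum_i\frac{\kappa_i\big(m(\sigma+\kappa)-m(\sigma-\kappa)\big)}{2\|\kappa\|^2}\;\kappa_i,$$

where the fractions in the sum are taken to be zero if $\kappa=0$. Every fraction is unchanged by $\kappa\mapsto-\kappa$, so it defines a member of $\mathcal U$. Since each $K_i$ has order $t$, the claim follows.

A PPGN++ layer thus takes channels of order $t$ to channels of order $2t+3$, provided $4t+4\le d$. Starting from order one, $s$ layers reach order at most $2^{s+2}-3$, and the proviso holds throughout. Symmetrizing then returns the channels to $\mathcal U$.

The same argument covers the final group of at most $s$ layers. The indicator of any output feature vector can be absorbed into the last pointwise map, and symmetrization does not change the sum of its entries. So the multiplicity of every output vector is determined by an undirected network of degree $d$. Corollary 4.2 now gives the required graphs. ∎
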